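\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MU}{\operatorname{MU}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\negl}{\mathrm{negl}}
\allowdisplaybreaks

\begin{document}

\title{A Tight $\Theta(\log^{3/2}n)$ Bound for Minimum Utility in\\ Randomized Strategyproof Obnoxious Facility Location on a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the location of one obnoxious facility on a line segment, where each of $n$ strategic agents has utility equal to her distance from the facility and the objective is the expected minimum utility. For randomized mechanisms that are strategyproof in expectation, [Chan, Lin and Wang, 2026] proved an upper bound of $\sqrt n+O(1)$ and an asymptotic lower bound of $2$ on the approximation ratio, and suspected that the true order is $\sqrt n$. We show that it is $\Theta(\log^{3/2}n)$. For the upper bound, we combine two mechanisms. One works when there are few long empty intervals, and the other uses the spacing of such intervals when there are many. For the lower bound, we hide empty intervals at the leaves of random Cantor-like trees. The lower bound applies to every mechanism that is strategyproof in expectation. In contrast, the optimal ratio of universally strategyproof mechanisms is $\Theta(\sqrt n)$.
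\end{abstract}

\section{Introduction}

Facility location is a standard test case for approximate mechanism design without money~\cite{PT13}. Agents report their locations, a mechanism places a facility, and one asks how much of the optimal objective value can be secured when truthful reporting must be a dominant strategy. In the obnoxious version, introduced by Cheng et al.~\cite{CYZ13}, the facility is a nuisance and an agent's utility is her distance from it. For the sum of utilities on a segment, they gave a deterministic $3$-approximation and a randomized $\frac32$-approximation.

The minimum utility objective asks instead that the facility be far from its nearest agent. An optimal location lies in a long empty interval, which can be anywhere on the segment. A deterministic strategyproof mechanism has at most two possible outputs, by results of Ibara and Nagamochi~\cite{IN12} and Feigenbaum and Sethuraman~\cite{FS14}, so its ratio is unbounded. For randomized mechanisms, Feigenbaum et al.~\cite{FS14,FLSWZ20} proved a lower bound of $\frac32$. Chan et al.~\cite{CLW26a} showed that a uniformly random location is an $O(\sqrt n)$-approximation, where $n$ is the number of agents.

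Most recently, Chan et al.~\cite{CLW26b} improved these bounds to $2$ (asymptotically) and $\sqrt n+O(1)$. Their mechanism, like the uniform one, ignores the reports. They left the asymptotic order open and suspected a lower bound of $\Omega(\sqrt n)$. Such a bound would mean that the reports are worth only a constant factor for this objective.

\subsection{Our Results}

We determine the order. For one facility on a segment and the expected minimum utility, the best approximation ratio of a mechanism that is strategyproof in expectation is
\[
\Theta\bigl(\log^{3/2}n\bigr).
\]
Theorem~\ref{thm:upper} gives the mechanism. Theorem~\ref{thm:lower} gives the lower bound, which assumes neither anonymity nor continuity. We also observe that the suspected $\Omega(\sqrt n)$ bound does hold for universally strategyproof mechanisms (Proposition~\ref{prop:universal}). Table~\ref{tab:results} compares the bounds. Our results are asymptotic, and we do not optimize constants.

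\begin{table}[t]
\centering
\caption{Approximation ratios for minimum utility on a segment.}
\label{tab:results}
\begin{tabular}{cccc}
\toprule
Strategyproofness & Bound & Previous best~\cite{CLW26b} & This paper\\
\midrule
In expectation & Upper bound & $\sqrt n+O(1)$ & $O(\log^{3/2}n)$\\
In expectation & Lower bound & $2$ asymptotically & $\Omega(\log^{3/2}n)$\\
Universal & Upper bound & $\sqrt n+O(1)$ & --\\
Universal & Lower bound & $2$ asymptotically & $\Omega(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $\frac32$ arises as follows. Guessing the length of the longest empty interval costs a factor of $\log n$. If fewer than $2^H$ empty intervals have roughly that length, a left-to-right scan loses a further factor of $O(H)$. If there are more, the spacing of the intervals already passed often predicts the logarithm of the next spacing to within $O((\log n)/H)$. Probability can then be put in place ahead of the next intervals, at a loss of that order. The two losses balance at $H=\sqrt{\log n}$. The lower bound shows that this tradeoff is unavoidable and must be paid separately for $\Omega(\log n)$ lengths.

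\subsection{Additional Related Work}

Other objectives for an obnoxious facility on a segment are studied in~\cite{YMZ15,CLW26a}, and proportional fairness in~\cite{LALRW24}. Li et al.~\cite{LPS21} consider the egalitarian objective when locations are public and dislikes are private. For a desirable facility, Barak and Talgam-Cohen~\cite{BT26} compare ex-ante and ex-post egalitarian objectives; ours is of the ex-post kind. Separations between truthfulness in expectation and universal truthfulness are known for polynomial-time auctions~\cite{DD09} and for voting mechanisms~\cite{FFG16}.

Several of our tools have precedents. The lower bound starts from the dense grid profiles of~\cite{CLW26b} and their observation that agents at the endpoints constrain the mean facility location. We impose such constraints throughout the segment. Encoding a distribution by a convex potential, and sweeping the mass of an interval to its endpoints, are classical~\cite{CW76}. Our scan is in the spirit of budget-spreading algorithms for online search~\cite{EFKT01}. The telescoping over a random position and a random dyadic window in Lemma~\ref{lem:good} comes from selective prediction, due to Drucker~\cite{Dru13} and developed by Qiao and Valiant~\cite{QV19}.

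\section{Preliminaries}

There are $n\ge2$ agents with private locations $\mathbf x=(x_1,\dots,x_n)\in[0,1]^n$. A randomized mechanism $f$ assigns a probability distribution on $[0,1]$ to each reported profile. It is \emph{strategyproof} (SP), meaning in expectation, if
\[
\E_{Y\sim f(\mathbf x)}|x_i-Y|\ \ge\ \E_{Y\sim f(x_i',\mathbf x_{-i})}|x_i-Y|
\qquad\text{for all }\mathbf x,\ i,\ x_i'.
\]
It is \emph{universally strategyproof} if it is a fixed mixture of deterministic SP mechanisms. Let
\[
\MU(\mathbf x,f(\mathbf x))=\E_{Y\sim f(\mathbf x)}\Bigl[\min_i|x_i-Y|\Bigr],
\qquad
\OPT(\mathbf x)=\max_{y\in[0,1]}\min_i|x_i-y|.
\]
The mechanism is an \emph{$\alpha$-approximation} if $\OPT(\mathbf x)\le\alpha\MU(\mathbf x,f(\mathbf x))$ for all $\mathbf x$.

We write $\log$ for $\log_2$, $z_+$ for $\max\{z,0\}$, and $|J|$ and $J^\circ$ for the length and interior of an interval $J$. The \emph{potential} of a measure $\mu$ on $[0,\infty)$ of mass at most $1$ is
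\[
G_\mu(x)=\int(x-y)_+\,d\mu(y).
\]
Its right and left derivatives are $G_\mu'(x+)=\mu([0,x])$ and $G'_\mu(x-)=\mu([0,x))$. The potentials are exactly the convex $1$-Lipschitz functions that vanish on $(-\infty,0]$, and each determines its measure. If $\mu$ is the law of a bounded random variable $Y$, then
\begin{equation}\label{eq:utility}
\E|x-Y|=2G_\mu(x)-x+\E Y.
\end{equation}
For a finite family of nonnegative numbers, $\Top_k$ denotes the largest sum of at most $k$ of them. Applying $\frac1k\Top_k$ pointwise to a family of potentials gives a potential, since the result is a maximum of potentials.

\section{Minimum Utility}

We prove the upper bound, then the lower bound, and finally treat universal strategyproofness.

\subsection{Upper Bound}

The uniform mechanism has bounded ratio when $n$ is bounded~\cite{CLW26a}, so we may take $n$ to be large. In this subsection, set
\[
H=\bigl\lceil\sqrt{\log(16n)}\bigr\rceil,\qquad K=4^H,\qquad \beta=2\ln(8K+1),\qquad Q=80H+1.
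\]
Let $S$ be the set of reports in $[0,\frac12]$. A \emph{gap} is a component of $(0,\frac12)\setminus S$. Our two basic mechanisms depend only on $S$ and on a target length $\rho=2^{-k}$, where $k\in\{1,\dots,H^2-1\}$.

Both mechanisms build a measure $\mu$ on $[0,\infty)$ of mass at most $1$ and then \emph{fold} it, as follows. Draw $Z$ according to $\mu$ on $[0,\frac12)$, with all remaining probability at $\frac12$, and output $Z$ or $1-Z$ with equal probability. On $[0,\frac12]$, the folded distribution is at least $\mu/2$.

\begin{mechanism}[Exponential Scan]\label{mec:scan}
Let
\[
\Psi(z)=\frac{\bigl(e^{\beta(z/\rho-1/2)}-1\bigr)_+}{8K},
\]
and let $\psi$ be its right derivative. For $y\in[0,\frac12]$, let $z_S(y)$ be the distance from $y$ to the nearest point of $S\cup\{0\}$ weakly to its left. Output the fold of the measure $\mu_S$ on $[0,\frac12]$ given by
\[
\mu_S([0,x])=\min\Bigl\{1,\int_0^x\psi(z_S(y))\,dy\Bigr\}.
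\]
\end{mechanism}

The scan spends probability at an exponentially growing rate inside each long gap until it runs out. With too many gaps, it may run out before it gets far from any agent. The second mechanism handles that case. It uses earlier gaps to lay out reservoirs of probability, on which later gaps draw.

\begin{mechanism}[Reservoir Mechanism]\label{mec:res}
Draw $h$ uniformly from $\{1,\dots,H\}$ and let $m=2^h$. Measure lengths in units of $\rho/4$, so that the left half of the segment is divided into at most $2^{H^2}$ \emph{cells} $(c,c+1)$, indexed by integers $c\ge0$. Let $B$ be the set of indices of cells that contain no report.
\begin{enumerate}
\item For $a\in B$ and an integer $t\ge1$, define the \emph{shell} $B_{a,t}=\{c\in B:2^t\le c-a<2^{t+1}\}$ and the \emph{reservoir} $[p,q]=[a+2^{t-1},a+2^{t+1}]$. Call the $\min\{m,|B_{a,t}|\}$ largest elements of the shell \emph{served}. Take $m$ copies of the uniform distribution on $[p,q]$ and assign a different copy to each served $c$. In that copy, split the mass of $[p,c]$ equally between the points $p$ and $c$. Let $\nu_{a,t}$ be the average of the $m$ copies.
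\item If $B$ has fewer than $m$ elements smaller than $a$, let $\nu_a=0$. Otherwise, let $d_a$ be the distance from $a$ to its $m$-th predecessor in $B$, and set
\[
t_a=\max\{1,\lfloor\log d_a\rfloor-40H\},\qquad \nu_a=\frac1Q\sum_{t=t_a}^{t_a+Q-1}\nu_{a,t}.
\]
\item Let $\mu^L$ and $\mu^R$ be the measures, each of mass at most $\frac12$, with potentials
\[
G^L(x)=\frac1{2K}\Top_K\bigl(G_{\nu_a}(x)\bigr)_{a\in B},\qquad
G^R(x)=\frac1{2K}\Top_K\bigl((x-a-1)_+\bigr)_{a\in B}.
\]
\item Fold $\mu_S=\mu^L+\mu^R$. Then, for each $c\in B$, let $w_c=\min\{\mu^L(\{c\}),\mu^R(\{c+1\})\}$, and move probability $w_c/2$ from each of $c$ and $c+1$ to $c+\frac12$. Output the resulting distribution.
\end{enumerate}
\end{mechanism}

The last step is feasible because a point $y$ gives up at most $\mu^L(\{y\})/2+\mu^R(\{y\})/2$.

\begin{mechanism}[Combined Mechanism]\label{mec:main}
Draw $k$ uniformly from $\{1,\dots,H^2-1\}$ and set $\rho=2^{-k}$. Choose Mechanism~\ref{mec:scan} or Mechanism~\ref{mec:res} with equal probability. With probability $\frac12$, run it as described. Otherwise, run it on the reports reflected by $x\mapsto1-x$ and reflect its output.
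\end{mechanism}

\begin{theorem}\label{thm:upper}
Mechanism~\ref{mec:main} is strategyproof in expectation. As $n\to\infty$, its approximation ratio for minimum utility is $O(\log^{3/2}n)$.
\end{theorem}

We begin with the incentives.

\begin{lemma}\label{lem:sp}
For every $\rho$, Mechanisms~\ref{mec:scan} and~\ref{mec:res} are strategyproof.
\end{lemma}

\begin{proof}
Write $G_S$ for the potential of $\mu_S$. Call the rule $S\mapsto\mu_S$ \emph{stable} if, for all finite $S\subset[0,\frac12]$ and all $x,v\in[0,\frac12]$,
\[
G_{S\cup\{v\}}(x)\le G_S(x),\qquad\text{with equality when }x=v.
\]
The fold of a stable rule is SP. Indeed, put $\hat x=\min\{x,1-x\}$. For $Z\le\frac12$ we have
\[
\tfrac12\bigl(|x-Z|+|x-1+Z|\bigr)=|x-\tfrac12|+(\hat x-Z)_+,
\]
so an agent at $x$ gets utility $|x-\frac12|+G_\mu(\hat x)$ from the fold of $\mu$. Let $S$ consist of the other agents' reports in $[0,\frac12]$. Every report gives her at most $|x-\frac12|+G_S(\hat x)$. The truthful report gives exactly this value: by stability if $x\le\frac12$, and because it leaves $S$ unchanged if $x>\frac12$.

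In Mechanism~\ref{mec:scan}, the function $\psi$ is nondecreasing. Adding $v$ to $S$ weakly lowers $z_S$ and leaves it unchanged on $[0,v)$. It therefore weakly lowers the distribution function of $\mu_S$ and leaves it unchanged on $[0,v]$. Integrating shows that the rule is stable.

In Mechanism~\ref{mec:res}, fix $m$. A new report removes from $B$ at most the one cell that contains it. So it suffices to show that inserting an index $c$ into $B$ weakly raises $G^L$ and $G^R$ everywhere and changes neither on $(c,c+1)$. This is clear for $G^R$. For $G^L$, let $U$ be the potential of the uniform distribution on the reservoir $[p,q]$. Splitting the mass of $[p,b]$ between $p$ and $b$ replaces $U$ by its chord on $[p,b]$. Hence
\begin{equation}\label{eq:shell}
G_{\nu_{a,t}}(x)=U(x)+\frac1m\Top_m\left(\frac{(x-p)_+(b-x)_+}{2(q-p)}\right)_{b\in B_{a,t}},
\end{equation}
which is nondecreasing in $B$. Inserting $c$ may also create new nonzero measures $\nu_a$, or lower some $t_a$. Lowering $t_a$ by one replaces $\nu_{a,t_a+Q-1}$ by the probability measure $\nu_{a,t_a-1}$, whose support lies entirely to its left. All these changes weakly raise the potentials.

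Now let $x\in(c,c+1)$. If $a\ge c$, then $G_{\nu_a}(x)=0$, since $\nu_a$ is supported on $[a+1,\infty)$. If $a<c$, the predecessors of $a$ are unchanged, and any new term in \eqref{eq:shell} vanishes at $x$. Thus $G^L(x)$ is unchanged, and the rule is stable.

Finally, the moves to midpoints in Step~4 weakly lower the utility of every location, and preserve it outside the empty cells. A truthful agent is never inside an empty cell. So the moves preserve her truthful utility and do not raise her utility from any misreport.
\end{proof}

We turn to the approximation ratio, starting with the case of few long gaps.

\begin{lemma}\label{lem:few}
Suppose that some gap has length at least $\rho$ and at most $K$ gaps have length at least $\rho/2$. Then Mechanism~\ref{mec:scan} has expected minimum utility at least $\rho/(10\beta)$.
\end{lemma}

\begin{proof}
Since $\Psi(\rho)=1$, the measure $\mu_S$ has mass $1$. On a gap $(a,b)$, it has density $\psi(y-a)$ up to some point $a+z\le b$ and density zero afterwards. The mass $\Psi(z)$ of the gap is positive only if $z>\rho/2$, so at most $K$ gaps have positive mass. In such a gap, the mass to the left of $a+z-\rho/\beta$ is
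\[
\Psi(z-\rho/\beta)\ge\frac{\Psi(z)}e-\frac1{8K}.
\]
This mass is at distance at least $\min\{\rho/2,\rho/\beta\}=\rho/\beta$ from both $a$ and $b$, and hence from every agent. Summed over the gaps, it is at least $\frac1e-\frac18>\frac15$. Folding keeps half of it in place.
\end{proof}

For the case of many gaps, we need the following fact about increasing sequences. Given integers $0\le c_1<\dots<c_K<2^{H^2}$, call an index $i\in(K/4,K/2]$ \emph{good for $m$} if, with $d=c_i-c_{i-m}$,
\begin{align}
&2^{-40H}d\le c_{i+m}-c_i\le c_{i+2m}-c_i\le2^{40H}d,\label{eq:gooda}\\
&c_{i+Hm}-c_i\ge2(c_{i+2m}-c_i).\label{eq:goodb}
\end{align}
The first condition says that the past spacing predicts the next one. The second will keep the relevant shells from being crowded.

\begin{lemma}\label{lem:good}
Let $H$ be sufficiently large and let $h$ be uniform in $\{1,\dots,H\}$. For every such sequence, the expected number of indices that are good for $m=2^h$ is at least $K/20$.
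\end{lemma}

\begin{proof}
Draw $i$ uniformly from $(K/4,K/2]$. All indices below lie in $[1,K]$, since $H^32^H=o(K)$.

First consider \eqref{eq:gooda}. Let $\tau(h)=\E_i\log(c_{i+2^h}-c_i)\in[0,H^2]$, and let
\[
X=\log\frac{c_{i+3m}-c_{i-m}}{c_i-c_{i-m}}+\log\frac{c_{i+3m}-c_{i-m}}{c_{i+m}-c_i}.
\]
Both terms are nonnegative, and $X\le40H$ implies \eqref{eq:gooda}. Shifting $i$ by $m$ changes the mean of a $[0,H^2]$-valued function by at most $4mH^2/K=o(1)$. Thus $\E_iX=2(\tau(h+2)-\tau(h))+o(1)$. The average over $h$ telescopes to give $\E X\le4H+o(1)$. By Markov's inequality, \eqref{eq:gooda} fails with probability at most $\frac1{10}+o(1)$.

Next consider \eqref{eq:goodb}. Let $\Lambda=2^g$ be the power of two in $(H/4,H/2]$. Call $(i,h)$ \emph{blocked} if $c_{i+2\Lambda m}-c_i<2(c_{i+2m}-c_i)$. A pair that is not blocked satisfies \eqref{eq:goodb}. Fix $h\le H-2g$. If $(i,h)$, $(i,h+g)$ and $(i,h+2g)$ are all blocked, then
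\begin{equation}\label{eq:blocked}
c_{i+2\Lambda^3m}-c_i<8(c_{i+2m}-c_i).
\end{equation}
Since $2m\Lambda^3$ divides $K/4$, the range of $i$ can be partitioned into progressions with difference $2m$ and $\Lambda^3$ terms. Take one of them, and let $j$ be its last term plus $2m$. Along the progression, $c_j-c_i$ is a decreasing positive integer below $2^{H^2}$. Whenever \eqref{eq:blocked} holds, $c_j-c_{i+2m}<\frac78(c_j-c_i)$. So \eqref{eq:blocked} holds for only $O(H^2)$ of the $\Lambda^3=\Omega(H^3)$ terms.

Let $\pi_h$ be the probability over $i$ that $(i,h)$ is not blocked. We have shown that $\pi_h+\pi_{h+g}+\pi_{h+2g}\ge1-O(1/H)$. Summing over $h\le H-2g$ shows that \eqref{eq:goodb} holds with probability at least $\frac13-o(1)$. Hence $i$ is good with probability at least $\frac13-\frac1{10}-o(1)\ge\frac15$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $H$ be sufficiently large. If at least $K$ gaps have length at least $\rho/2$, then Mechanism~\ref{mec:res} has expected minimum utility at least $\rho/(1920Q)$.
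\end{lemma}

\begin{proof}
Each such gap contains a cell, so $|B|\ge K$. Let $c_1<\dots<c_K$ be the smallest elements of $B$. Then $\mu^R(\{c_j+1\})=1/(2K)$ for all $j\le K$. For $x\le c_K+1$, fewer than $K$ of the values $G_{\nu_a}(x)$ are nonzero. Hence $\mu^L=\frac1{2K}\sum_a\nu_a$ on $[0,c_K+1)$.

Fix $m$ and a good index $i$, and let $a=c_i$. Consider the shells $B_{a,t}$ that meet $\{c_{i+m+1},\dots,c_{i+2m}\}$. By \eqref{eq:gooda}, each has $t_a\le t<t_a+Q$. By \eqref{eq:goodb}, their elements are among $c_{i+1},\dots,c_{i+Hm}$. Together they contain at least $m$ elements, and therefore at least $m$ served elements. For a served $c$,
\[
\nu_{a,t}(\{c\})\ge\frac1m\cdot\frac{c-p}{2(q-p)}\ge\frac1{6m}.
\]
Let $i$ give a credit of $1/(12mQK)$ to each of $m$ such served elements.

The total credit of $c_j$ is at most $\mu^L(\{c_j\})$. It comes from at most $Hm$ indices $i$, so it is also at most $H/(12QK)\le1/(2K)$. It is therefore at most $w_{c_j}$. By Lemma~\ref{lem:good},
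\[
\E_h\sum_cw_c\ge\frac K{20}\cdot\frac1{12QK}=\frac1{240Q}.
\]
Step~4 puts probability $w_c$ at the midpoint of cell $c$. In the original units, this point is at distance at least $\rho/8$ from every agent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:sp}, Mechanism~\ref{mec:main} is a fixed mixture of SP mechanisms, so it is SP.

Let $\Delta=\OPT(\mathbf x)$. The intervals $[x_i-\Delta,x_i+\Delta]$ cover $[0,1]$, so $\Delta\ge1/(2n)$. The open interval between an optimal location and its nearest agent is empty and has length $\Delta$. Thus, in one of the two orientations, some gap has length at least $\Delta/2$. The power of two $\rho\in(\Delta/4,\Delta/2]$ is one of the available target lengths. For this orientation and this $\rho$, Lemma~\ref{lem:few} or Lemma~\ref{lem:many} applies and gives expected minimum utility $\Omega(\Delta/H)$. The right orientation, length and mechanism are chosen with probability at least $1/(4H^2)$. The ratio is therefore $O(H^3)=O(\log^{3/2}n)$.
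\end{proof}

\subsection{Lower Bound}

We now show that the order achieved by Mechanism~\ref{mec:main} cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every mechanism for $n$ agents that is strategyproof in expectation has approximation ratio at least $c\log^{3/2}n$ for minimum utility.
\end{theorem}

The proof uses $H^2$ disjoint blocks, where $H=\Theta(\sqrt{\log n})$. In each block we create many empty intervals, the longest of which is about $H$ times longer than a typical one. We show that, on average, probability placed in the block earns only the order of the typical length. We then find a stage at which the most valuable block receives probability only $O(1/H^2)$.

Notation from the previous subsection is no longer in use. Let $H$ be a sufficiently large even integer, and set
\[
\lambda=H^2,\qquad u_i=4^i\lambda,\qquad z_i=2^{H+1}9^{H^2}Hu_i,\qquad D=z_{\lambda+1},\qquad\varepsilon=D^{-2}.
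\]
We take $H$ as large as possible subject to $D^5<n$. Since $\log D=\Theta(H^2)$, we have $H=\Theta(\sqrt{\log n})$. Small $n$ only affects the constant $c$.

Rescale the segment to $[0,D]$. The \emph{blocks} are $I_i=[z_i,2z_i]$ for $1\le i\le\lambda$. The \emph{guards} are $0$, $D$, and the multiples of $Hu_i$ in each $I_i$. The other integers of $[0,D]$ are \emph{ordinary}. A \emph{vacancy set} $V$ is a set of ordinary integers. It describes profiles that occupy exactly the integers of $[0,D]$ outside $V$. Let $d_V(y)$ be the distance from $y$ to the nearest occupied integer.

Fix an SP $\alpha$-approximation $f$. The first lemma removes its dependence on the names and multiplicities of the agents.

\begin{lemma}\label{lem:reduce}
There are probability measures $\mu_V$ on $[0,D]$, with potentials $G_V$, such that for every vacancy set $V$, every ordinary $t\notin V$ and every guard $x$,
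\begin{align}
G_{V\cup\{t\}}(t)&\le G_V(t),\label{eq:own}\\
G_{V\cup\{t\}}(x)&\ge G_V(x)-D^{-3},\label{eq:guard}\\
\max_yd_V(y)&\le\alpha\int d_V\,d\mu_V.\label{eq:approx}
\end{align}
In particular, enlarging a vacancy set lowers the potential at a guard by at most $\varepsilon$.
\end{lemma}

\begin{proof}
Averaging $f$ over permutations of the agents preserves SP and the ratio, so assume that $f$ is anonymous. Put one agent at each ordinary integer outside $V$. At each nonzero guard, put an independent uniformly random number of agents from $\{1,\dots,D^4\}$. Put the remaining agents, of whom there is at least one, at $0$. Let $\mu_V$ be the law of the output on this random profile. Then \eqref{eq:approx} holds. Let $U_V(x)=\int|x-y|\,d\mu_V(y)\in[0,D]$, and write $V'=V\cup\{t\}$.

In a profile for $V$, the agent at $t$ can report $0$. Hence $U_{V'}(t)\le U_V(t)$. In a profile for $V'$, an agent at $0$ can report $t$. Hence $U_{V'}(0)\ge U_V(0)$.

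Now let $x\ne0$ be a guard, and take a profile for $V'$ with $k+1$ agents at $x$, where $1\le k<D^4$. If one of them reports $t$, we obtain the profile for $V$ with $k$ agents at $x$ and the same numbers at the other guards. Summing these SP inequalities covers all profiles for $V$ except those with $D^4$ agents at $x$, which have probability $D^{-4}$. Therefore $U_{V'}(x)\ge U_V(x)-D^{-3}$.

Taking $x=D$ and using $U_V(0)+U_V(D)=D$ for both sets gives $0\le U_{V'}(0)-U_V(0)\le D^{-3}$. By \eqref{eq:utility}, $2G_V(x)=U_V(x)+x-U_V(0)$, and \eqref{eq:own} and \eqref{eq:guard} follow.
\end{proof}

For an interval $J=[p,q]$ whose endpoints are guards, define
\[
\ell(J;V)=G'_{V\setminus J}(q-)-G'_V(p+),\qquad
r(J;V)=G'_V(q-)-G'_{V\setminus J}(p+).
\]
Roughly, these measure the probability that the vacancies in $J$ draw from the left and from the right. Both lie in $[-1,1]$, and
\begin{equation}\label{eq:sum}
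\ell(J;V)+r(J;V)=\mu_V(J^\circ)+\mu_{V\setminus J}(J^\circ).
\end{equation}
By convexity, neither quantity increases when $J$ is shrunk without changing $V\cap J$. The map $G(x)\mapsto G(-x)+x$ reflects the underlying measure and exchanges $\ell$ and $r$. It preserves convexity, slopes in $[0,1]$, and inequalities \eqref{eq:own} and \eqref{eq:guard} at the reflected points. Lemmas~\ref{lem:sweep}--\ref{lem:fill} use only these properties of the potentials, so their mirror images hold as well.

\begin{lemma}\label{lem:sweep}
If $J=[p,q]$ has guard endpoints, then $|G_V-G_{V\setminus J}|\le2|J|$ on $J$. Moreover, $\ell(J;V)\ge-\varepsilon$ and $r(J;V)\ge-\varepsilon$.
\end{lemma}

\begin{proof}
Let $C=V\setminus J$. Start from $C$, move a point $t$ from $p$ to $q$, and insert each element of $V\cap J$ when $t$ reaches it. The current potential at $t$ grows at rate at most $1$ as $t$ moves. By \eqref{eq:own}, it does not grow at an insertion. Hence $G_V(q)\le G_C(p)+|J|$. Also $G_V(p)\ge G_C(p)-\varepsilon$. So on $J$, both nondecreasing functions $G_V$ and $G_C$ take values in $[G_C(p)-\varepsilon,G_C(p)+|J|]$. This proves the first claim.

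Next, start from $C$ and move $t$ from $q$ down to $p+1$, inserting elements in the same way. Track the slope $(G(t)-G(p))/(t-p)$ of the current potential $G$. It starts at most at $G_C'(q-)$ and ends at least at $G_V'(p+)$. By convexity, it does not grow as $t$ moves. By \eqref{eq:own} and \eqref{eq:guard}, it grows by at most $D^{-3}$ at an insertion. Thus $\ell(J;V)\ge-\varepsilon$. The bound on $r$ is the mirror image.
\end{proof}

The next lemma describes two well-separated groups of vacancies. It gives two inequalities, which differ in whether the right group is evaluated with or without the left group.

\begin{lemma}\label{lem:merge}
Let $J=[p,q]$ contain $J_0=[p_0,q_0]$ and $J_1=[p_1,q_1]$, all with guard endpoints. Suppose that $\delta=p_1-q_0>0$, that $|J_0|,|J_1|\le3^{-H}\delta$, and that $V\cap J\subseteq J_0\cup J_1$. Then
\begin{align}
\ell(J;V)&\ge\ell(J_0;V)+\ell(J_1;V\setminus J_0),\label{eq:merge1}\\
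\ell(J;V)&\ge\ell(J_0;V)+\ell(J_1;V)-\int_{(q_0,q_1)}\frac{y-q_0}\delta\,d\mu_{V\setminus J_1}(y)-8\cdot3^{-H}.\label{eq:merge2}
\end{align}
\end{lemma}

\begin{proof}
Write $C=V\setminus J$, $V_0=V\setminus J_1$ and $V_1=V\setminus J_0$. Since $G_V'(p+)\le G_V'(p_0+)$,
\begin{equation}\label{eq:mergebase}
\ell(J;V)-\ell(J_0;V)\ge G_C'(q-)-G_{V_1}'(q_0-).
\end{equation}
The right side is at least $G_C'(q_1-)-G'_{V_1}(p_1+)=\ell(J_1;V_1)$, which proves \eqref{eq:merge1}.

For a vacancy set $A$, let $s(A)=(G_A(p_1)-G_A(q_0))/\delta$. By Lemma~\ref{lem:sweep}, the function $G_V-G_{V_0}-G_{V_1}+G_C$ has absolute value at most $4|J_0|$ at $q_0$ and at most $4|J_1|$ at $p_1$. Hence $|s(V)-s(V_0)-s(V_1)+s(C)|\le8\cdot3^{-H}$. By convexity, the right side of \eqref{eq:mergebase} is at least
\begin{align*}
s(C)-s(V_1)&\ge s(V_0)-s(V)-8\cdot3^{-H}\\
&\ge s(V_0)-G_V'(p_1+)-8\cdot3^{-H}\\
&=\ell(J_1;V)-\bigl(G'_{V_0}(q_1-)-s(V_0)\bigr)-8\cdot3^{-H}.
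\end{align*}
The difference in parentheses equals $\int_{(q_0,q_1)}\min\{1,(y-q_0)/\delta\}\,d\mu_{V_0}(y)$, which proves \eqref{eq:merge2}.
\end{proof}

We now construct random vacancies inside one block $I=I_i$. Write $u=u_i$ and $z=z_i$. For $0\le h\le H$, a \emph{node of height $h$} is a subinterval of $I$ with guard endpoints and length $9^{Hh}Hu$. If $h\ge1$, each word in $\{0,1\}^{2H}$ selects a node of height $h-1$ inside it: read the letters in order, passing to the left third on $0$ and to the right third on $1$. A \emph{filling} of a node $J$ is the following random vacancy set.
\begin{itemize}
\item If $J=[p,q]$ has height $0$, it is a \emph{leaf}. Choose integers $p\le a<b\le q$ with probability $P(a,b)$ proportional to $2^{-(b-a)/u}$. The filling consists of the integers strictly between $a$ and $b$.
\item Otherwise, with probability $\frac12$, the node has one child, selected by a uniformly random word. With probability $\frac12$, it \emph{branches} into two children $J_0$ and $J_1$. To select them, choose $k$ uniformly from $\{1,\dots,H\}$. The two words share a uniformly random prefix of length $k-1$, have $k$-th letters $0$ and $1$ respectively, and continue with independent uniform letters. In either case, the filling of $J$ is the union of independent fillings of its children.
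\end{itemize}
This law is symmetric under reflection. Because $k$ is random and single children are common, a mechanism that sees one child cannot tell at which scale its sibling would appear. This will control the integral in \eqref{eq:merge2}.

A \emph{hole} of $V$ is an open interval of length at least $2$ between consecutive occupied integers. Let $W(J;V)$ be the integral of $d_V$ with respect to $\mu_V$ over the holes inside $J$. We write $\negl$ for error terms bounded by a fixed polynomial in $H$ times $(2/3)^H$.

\begin{lemma}\label{lem:fill}
Let $J$ be a node, let $C$ be a fixed vacancy set disjoint from $J$, and let $V$ be the union of $C$ and a filling of $J$. Then
\[
\E\,W(J;V)\le u\Bigl(\E\bigl[H\ell(J;V)+2r(J;V)+10\mu_V(J^\circ)\bigr]+\negl\Bigr).
\]
The same holds with $\ell$ and $r$ exchanged.
\end{lemma}

\begin{proof}
First let $J=[p,q]$ be a leaf. Use the subscript $ab$ for quantities associated with $C\cup\{a+1,\dots,b-1\}$, and put $\sigma=G_C'(q-)$. For $a<k\le q$, the slope of $G_{ak}$ inside $J$ is at most $G'_{ak}(q-)\le\sigma+r_{ak}$. We have $G_{a,a+1}=G_C$, and \eqref{eq:own} gives $G_{a,k+1}(k)\le G_{ak}(k)$ for $a<k<q$. Growing the hole one step at a time therefore gives
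\[
G_{ab}(b)\le G_C(p)+(b-p)\sigma+\sum_{k=a+1}^br_{ak}.
\]
Since $G_{ab}(p)\ge G_C(p)-\varepsilon$, we obtain
\begin{align*}
W_{ab}\le\int_{(p,b)}(b-y)\,d\mu_{ab}(y)
&=G_{ab}(b)-G_{ab}(p)-(b-p)G_{ab}'(p+)\\
&\le(b-p)\ell_{ab}+\sum_{k=a+1}^br_{ak}+\varepsilon.
\end{align*}
Here $b-p\le Hu$, and $\sum_{b\ge k}P(a,b)\le P(a,k)/(1-2^{-1/u})\le2uP(a,k)$. Since $\ell+\varepsilon$ and $r+\varepsilon$ are nonnegative, taking expectations gives, for a leaf $J$,
\begin{equation}\label{eq:leaf}
\E\,W(J;V)\le u\Bigl(\E\bigl[H\ell(J;V)+2r(J;V)\bigr]+(H+3)\varepsilon\Bigr).
\end{equation}

For a node $J$ of any height, we claim that
\begin{equation}\label{eq:leaves}
\E\sum_{\text{leaves }J'}\ell(J';V)\le\E\,\ell(J;V)+\frac9H\,\E\,\mu_V(J^\circ)+8(2/3)^H,
\end{equation}
where the sum is over the leaves of the random tree. Apply \eqref{eq:merge2} at each of the fewer than $2^H$ branching nodes. At each node with one child, use the fact that shrinking the interval does not increase $\ell$. It remains to bound the expected sum of the integrals in \eqref{eq:merge2}.

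Fix a positive height. Condition on the nodes of that height and on the fillings of all of them except one, say $A$. Put $\delta_k=3^{-k}|A|$. Let $\varphi_k(v)=v/\delta_k$ for $0<v<3\delta_k$, and $\varphi_k(v)=0$ otherwise. Summing a geometric series gives $\sum_k\varphi_k\le\frac92$. If $A$ branches at letter $k$ into $A_0$ and $A_1$, then $\delta\ge\delta_k\ge3^H|A_0|$ and $q_1-q_0\le3\delta_k$. So Lemma~\ref{lem:merge} applies, and its integral is at most
\[
\int_{A^\circ\setminus A_0}\varphi_k(y-\max A_0)\,d\mu_{V\setminus A_1}(y).
\]
Compare this with the case in which $A$ has a single child $A'$. Given branching at letter $k$, the pair $(A_0,V\setminus A_1)$ has the law of $(A',V)$ conditioned on the $k$-th letter of $A'$ being $0$. That event has probability $\frac12$. Hence the expected contribution of $A$ is at most
\begin{align*}
&\frac1{2H}\sum_{k=1}^H2\,\E\left[\int_{A^\circ\setminus A'}\varphi_k(y-\max A')\,d\mu_V(y)\ \middle|\ A\text{ has one child}\right]\\
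&\qquad\le\frac9H\,\E\bigl[\mathbf 1_{\{A\text{ has one child}\}}\,\mu_V(A^\circ\setminus A')\bigr].
\end{align*}
In any tree, the sets $A^\circ\setminus A'$, taken over all nodes with one child, are disjoint subsets of $J^\circ$. Summing over nodes and heights proves \eqref{eq:leaves}.

Finally, apply \eqref{eq:leaf} to each of the at most $2^H$ leaves, conditioning on the tree and on the other leaves' fillings. Then use \eqref{eq:leaves}, its mirror image, and $9(H+2)/H\le10$.
\end{proof}

A \emph{random node} of height $h$ has its left endpoint uniform among the guards in $[z,3z/2)$. Nodes have length at most $2^{-H}z/2$, which has two consequences. First, a given point lies in the interior of a random node with probability at most $2^{-H}$. Second, condition on whether the node branches. Then its left child, right child or only child is within total variation distance $2^{-H}$ of a random node of height $h-1$, because the child's offset is independent of the parent's position.

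For $1\le h\le H$, an \emph{$h$-instance} is a filling of a random node of height $h$, conditioned on that node branching. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:block}
Let $C$ be a random vacancy set disjoint from $I$. Let $V$ be the union of $C$ and an independent $h$-instance, and set $W_h=\E\,W(I;V)$ and $M_h=\E\,\mu_V(I)$. For every $\theta\ge H^{-2}$,
\[
\sum_{\substack{1\le h\le H\\ M_h\le\theta}}W_h\le15uH\theta.
\]
\end{lemma}

\begin{proof}
Let $J$ be the root of the $h$-instance, with children $J_0$ and $J_1$. Set
\[
\kappa_h=\E\bigl[\ell(J_0;V)+r(J_1;V)\bigr]+2\varepsilon\ge0.
\]
We first bound $W_h$ in terms of $\kappa_h$. Given $C$, $J$, the branching letter, and $J_1$ with its filling, the node $J_0$ is uniform among at least $2^H$ disjoint intervals. Thus $\E\,\mu_{V\setminus J_0}(J_0^\circ)\le2^{-H}$. By \eqref{eq:sum} and Lemma~\ref{lem:sweep}, $\E\,r(J_0;V)\le\E\,\mu_V(J_0^\circ)+\negl$. Likewise, $\E\,\ell(J_1;V)\le\E\,\mu_V(J_1^\circ)+\negl$. Applying Lemma~\ref{lem:fill} to $J_0$ and its mirror image to $J_1$ gives
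\begin{equation}\label{eq:Wkappa}
W_h\le u\,(H\kappa_h+12M_h+\negl).
\end{equation}

We next show that the $\kappa_h$ accumulate. Let $a_h$ be the expectation of $\ell(J;V)+r(J;V)$ when $J$ is a random node of height $h$ and $V$ is the union of $C$ and an unconditioned filling of $J$. Let $a_h^*$ be the same expectation given that $J$ branches. When $J$ branches, \eqref{eq:merge1} and its mirror image give
\[
\ell(J;V)+r(J;V)\ge\ell(J_0;V)+r(J_1;V)+\ell(J_1;V\setminus J_0)+r(J_0;V\setminus J_1).
\]
Each of the last two terms involves only $C$ and one child with its filling. That child is nearly a random node of height $h-1$, so
\[
a_h^*\ge\kappa_h+a_{h-1}-\negl.
\]
Given that $J$ has one child, the expectation is at least $a_{h-1}-\negl$, by shrinking $J$ to that child. Hence $a_h\ge a_{h-1}+\kappa_h/2-\negl$. By \eqref{eq:sum}, we have $a_0\ge0$ and $a_h^*\le M_h+2^{-H}$. Combining these inequalities,
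\begin{equation}\label{eq:kappasum}
\kappa_1+\dots+\kappa_h\le2M_h+\negl.
\end{equation}
If no $h$ has $M_h\le\theta$, there is nothing to prove. Otherwise, sum \eqref{eq:Wkappa} over these $h$, and apply \eqref{eq:kappasum} to the largest of them. The total is at most $u(14H\theta+\negl)\le15uH\theta$.
\end{proof}

The optimum, on the other hand, is of order $uH$.

\begin{lemma}\label{lem:opt}
If $V$ contains an $h$-instance in $I$ with $h>H/2$, then $\E\max_yd_V(y)\ge uH/250$.
\end{lemma}

\begin{proof}
Let $Z$ be the number of leaves. Since $\log(Z_0+Z_1)\ge1+\frac12(\log Z_0+\log Z_1)$, induction on the height gives $\E\log Z\ge h/2\ge H/4$. As $\log Z\le H$, we have $Z\ge2^{H/8}$ with probability at least $\frac18$.

Let $k=\lfloor H/10\rfloor$. In a leaf, the weights $2^{-(b-a)/u}$ sum to at most $Hu\cdot2u$. The pairs with $ku<b-a\le(k+1)u$ have total weight at least $u\cdot(Hu/2)\cdot2^{-k-1}$. So, given the tree, each leaf independently has a hole longer than $ku$ with probability at least $2^{-k-3}$. For large $H$, such a hole therefore exists with probability at least $\frac1{10}$. This gives $\E\max_yd_V(y)\ge ku/20\ge uH/250$.
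\end{proof}

It remains to combine the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independently for each $i\le\lambda$, draw $h_i$ uniformly from $\{H/2+1,\dots,H\}$ and let $T_i$ be an $h_i$-instance in $I_i$. Let $V_j=T_1\cup\dots\cup T_j$, with $V_0=\emptyset$. Define
\[
g_i(V)=\frac{G_V(z_i)}{z_i}=\int(1-y/z_i)_+\,d\mu_V(y),\qquad\gamma_j=\E\,g_{j+1}(V_j)\in[0,1].
\]
Since $z_{i+1}=4z_i$, we have $g_{i+1}(V)-g_i(V)\ge\frac12\mu_V(I_i)$. Since $z_i$ is a guard, $g_i(V_j)\ge g_i(V_{i-1})-\varepsilon$ for $i\le j$. Hence
\[
\E\,\mu_{V_j}(I_i)\le2(\gamma_j-\gamma_{i-1}+\varepsilon)\qquad(1\le i\le j\le\lambda).
\]
For a fixed difference $d=j-i$, the terms $\gamma_j-\gamma_{j-d-1}$ telescope to at most $d+1$. Therefore
\[
\sum_{j=1}^\lambda\sum_{i=1}^j2^{i-j}\,\E\,\mu_{V_j}(I_i)\le2\sum_{d\ge0}(d+1)2^{-d}+4\lambda\varepsilon\le9.
\]
Fix $j$ for which the inner sum is at most $9/\lambda$.

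For $\mathbf h=(h_1,\dots,h_j)$, let $M_i(\mathbf h)$ and $W_i(\mathbf h)$ be the conditional expectations of $\mu_{V_j}(I_i)$ and $W(I_i;V_j)$. Let $\mathcal G$ be the event that $M_i(\mathbf h)\le\theta_i:=18\cdot2^{j-i}/\lambda$ for all $i\le j$. Markov's inequality, applied to $\sum_i2^{i-j}M_i(\mathbf h)$, gives $\Pr[\mathcal G]\ge\frac12$. Fix all heights other than $h_i$, and apply Lemma~\ref{lem:block} with $C=V_j\setminus I_i$. Averaging over the heights gives
\[
\E\bigl[W_i(\mathbf h)\mathbf 1_{\mathcal G}\bigr]\le\frac2H\cdot15u_iH\theta_i=540\cdot2^{i-j}\,\frac{u_j}\lambda.
\]
So some $\mathbf h$ satisfies $\sum_{i\le j}W_i(\mathbf h)\le2160\,u_j/\lambda$.

Condition on this $\mathbf h$. All holes lie in $I_1,\dots,I_j$, and outside the holes $d_{V_j}\le\frac12\le u_j/\lambda$. By Lemma~\ref{lem:opt} and \eqref{eq:approx},
\[
\frac{u_jH}{250}\le\E\Bigl[\max_yd_{V_j}(y)\Bigm|\mathbf h\Bigr]\le\alpha\,\E\Bigl[\int d_{V_j}\,d\mu_{V_j}\Bigm|\mathbf h\Bigr]\le2161\,\alpha\,\frac{u_j}\lambda.
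\]
Thus $\alpha=\Omega(\lambda H)=\Omega(H^3)=\Omega(\log^{3/2}n)$.
\end{proof}

\subsection{Universal Strategyproofness}

Theorem~\ref{thm:upper} depends on agents comparing expected utilities. To see this, we use the known fact that, for each $n$, a deterministic SP mechanism on the segment has at most two possible outputs (\cite[Theorem~4]{FS14}, building on~\cite{IN12}).

\begin{proposition}\label{prop:universal}
The best approximation ratio of a universally strategyproof mechanism for minimum utility is $\Theta(\sqrt n)$.
\end{proposition}

\begin{proof}
The upper bound is from~\cite{CLW26a,CLW26b}. For the lower bound, let $k=\lfloor\sqrt{n-1}\rfloor$. For $1\le j\le k$, let $\mathbf x^j$ occupy exactly the multiples of $1/k^2$ in $[0,1]$ outside $A_j=(\frac{j-1}k,\frac jk)$. Then $\OPT(\mathbf x^j)=1/(2k)$. A deterministic SP mechanism maps $\mathbf x^j$ into $A_j$ for at most two values of $j$. So for any mixture, some $j$ has this event with probability at most $2/k$. On that profile, the expected minimum utility is at most $\frac2k\cdot\frac1{2k}+\frac1{2k^2}$, and the ratio is at least $k/3$.
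\end{proof}

\section{Conclusion}

For one obnoxious facility on a segment, the optimal approximation ratio for the expected minimum utility is $\Theta(\log^{3/2}n)$ under strategyproofness in expectation, and $\Theta(\sqrt n)$ under universal strategyproofness. Our constants are large. We do not know the leading constant, or the number of agents from which the reports become substantially useful. It is also open whether the order $\log^{3/2}n$ can be attained when coalitions may misreport.

\begin{thebibliography}{99}

\bibitem{BT26}
Z.~Barak and I.~Talgam-Cohen.
Ex-ante versus ex-post: Egalitarian facility location mechanism design.
arXiv:2608.14499, 2026.

\bibitem{CW76}
R.~V. Chacon and J.~B. Walsh.
One-dimensional potential embedding.
In \emph{S\'eminaire de Probabilit\'es X}, pages 19--23, 1976.

\bibitem{CLW26a}
H.~Chan, J.~Lin, and C.~Wang.
Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs.
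In \emph{AAMAS}, pages 496--504, 2026.

\bibitem{CLW26b}
H.~Chan, J.~Lin, and C.~Wang.
Improved randomized approximations for strategic obnoxious facility location.
arXiv preprint, September 2026.

\bibitem{CYZ13}
Y.~Cheng, W.~Yu, and G.~Zhang.
Strategy-proof approximation mechanisms for an obnoxious facility game on networks.
\emph{Theoretical Computer Science}, 497:154--163, 2013.

\bibitem{DD09}
S.~Dobzinski and S.~Dughmi.
On the power of randomization in algorithmic mechanism design.
In \emph{FOCS}, 2009.

\bibitem{Dru13}
A.~Drucker.
High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem{EFKT01}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin.
Optimal search and one-way trading online algorithms.
\emph{Algorithmica}, 30(1):101--139, 2001.

\bibitem{FLSWZ20}
I.~Feigenbaum, M.~Li, J.~Sethuraman, F.~Wang, and S.~Zou.
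Strategic facility location problems with linear single-dipped and single-peaked preferences.
\emph{Autonomous Agents and Multi-Agent Systems}, 34(2):49, 2020.

\bibitem{FS14}
I.~Feigenbaum and J.~Sethuraman.
Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location.
arXiv:1412.3414, 2014.

\bibitem{FFG16}
M.~Feldman, A.~Fiat, and I.~Golomb.
On voting and facility location.
In \emph{EC}, 2016.

\bibitem{IN12}
K.~Ibara and H.~Nagamochi.
Characterizing mechanisms in obnoxious facility game.
In \emph{COCOA}, pages 301--311, 2012.

\bibitem{LALRW24}
A.~Lam, H.~Aziz, B.~Li, F.~Ramezani, and T.~Walsh.
Proportional fairness in obnoxious facility location.
In \emph{AAMAS}, pages 1075--1083, 2024.

\bibitem{LPS21}
F.~Li, C.~G. Plaxton, and V.~B. Sinha.
The obnoxious facility location game with dichotomous preferences.
arXiv:2109.05396, 2021.

\bibitem{PT13}
A.~D. Procaccia and M.~Tennenholtz.
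Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4):1--26, 2013.

\bibitem{QV19}
M.~Qiao and G.~Valiant.
A theory of selective prediction.
In \emph{COLT}, 2019.

\bibitem{YMZ15}
D.~Ye, L.~Mei, and Y.~Zhang.
Strategy-proof mechanism for obnoxious facility location on a line.
In \emph{COCOON}, pages 45--56, 2015.

\end{thebibliography}

\end{document}
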